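\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\allowdisplaybreaks

\title{Time-dependent queue length distribution with $K$ customers\\
from a few Poisson-fed models with complex rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study queues fed by $K$ customers with i.i.d.\ arrival times in a finite
interval, under a service mechanism that does not anticipate arrivals.
Hayashi, Inoue, and Takine expressed the queue length distribution at time
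$t$ through the joint distribution of the numbers of arrivals and departures
in an auxiliary queue with Poisson input. We show that, up to a prescribed
error, it suffices to know the marginal queue length distribution of the
auxiliary queue, continued analytically in the arrival intensity, at a few
complex points. Let $q$ be the probability that a customer arrives after $t$.
For $1\le\kappa\le K$, an $\ell^1$ error $\epsilon=e^{-\kappa}$ is attained
with $O(\kappa/\sqrt{q+\kappa/K})$ points, which is bounded in $K$ when $q>0$.
If $q\le1/2$ and $\kappa$ exceeds an absolute constant, this order is optimal
among deterministic methods that use only such evaluations and work for every
service mechanism. We also give a computational procedure for piecewise
Markovian queues whose length changes by at most one at a time. For a fixed
piecewise constant arrival density, a bounded time horizon, and a total
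service rate of order $K$, it reduces the number of arithmetic operations from
order $K^3$ to $K\operatorname{polylog}(K/\epsilon)$ in two cases: any number
$c\le K$ of exponential servers, and a fixed number of servers with a
phase-type service time of fixed shape.
\end{abstract}

\section{Introduction}

Many service facilities are open for a limited period, and their planning
starts from the number $K$ of customers to be handled in that period. A
natural model lets these customers choose their arrival times independently
from a probability density function (pdf) $f$ on $(0,T]$. Following Hayashi,
Inoue, and Takine \cite{HIT}, we call this input a continuous-time binomial
process (CTBP). Its increments are dependent, so the methods developed for a
non-homogeneous Poisson process (NHPP) do not apply directly.

\smallskip\noindent\emph{Motivation}\quad
The main theorem of \cite{HIT} (Theorem 9 there) transfers the problem to an
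auxiliary queue with NHPP arrivals. It requires the \emph{joint} distribution
of the numbers of arrivals and departures in that queue, an array of about
$K^2/2$ probabilities. The accompanying procedure for Markovian queues updates
this array at least $K$ times per interval of constant parameters, and
large-scale computation is left there as an open problem. The usual analysis
of a Poisson-fed queue does not count arrivals at all. We therefore ask
whether \emph{marginal} queue length distributions suffice, and how many of
them are needed.

\smallskip\noindent\emph{Related Work}\quad
Scaling limits of queues with CTBP arrivals are obtained in
\cite{Louchard,HJW,BHL}, and exact transforms for single-server models in
\cite{MR,BKM}. The recent paper \cite{HIT2} treats a related model with
balking, again on a state space of order $K^2$.

Recovering a fixed-size model from its Poisson version is known as
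depoissonization. Asymptotic expansions and remainder bounds are given in
\cite{JS,Zacharovas}. Our starting point, the trapezoidal rule for Cauchy's
integral on a circle through the saddle point, is classical
\cite{AW,Bornemann}. Negligible terms of such sums are discarded in
\cite{CLW}, and the sparsity of discrete Fourier transforms of binomial-like
laws is exploited in \cite{DKS}. We are not aware of an earlier determination
of the number of evaluations that depoissonization requires. Our procedure
also uses moving windows of states, as in \cite{HMW}, and Pad\'e time stepping
with a stability argument based on von Neumann's inequality, as in \cite{HW}.

\smallskip\noindent\emph{Main Contributions}\quad
Let $q$ be the probability that a customer arrives after time $t$, and let
$\epsilon=e^{-\kappa}$ with $1\le\kappa\le K$. Under the non-anticipation
assumption of \cite{HIT}, Theorem \ref{thm:main} expresses the queue length
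distribution, up to an $\ell^1$ error $\epsilon$, as a linear combination of
\[
O\bigl(\kappa/\sqrt{q+\kappa/K}\bigr)
\]
marginal distributions of the auxiliary model, taken at complex arrival
intensities. The intensities and weights are explicit and do not depend on the
service mechanism. For fixed $q>0$, the $K+1$ vectors in the formula of
\cite{HIT} are thus replaced by $O(\log(1/\epsilon))$ vectors. Theorem
\ref{thm:lower} gives a matching worst-case lower bound for $q\le1/2$ and
large $\kappa$. It applies to adaptive and nonlinear deterministic methods as
well.

We then consider piecewise Markovian queues whose length changes by at most one
at a time, and give a procedure with a prescribed error bound (Theorem
\ref{thm:cost}). Suppose that $f$ is fixed and piecewise constant, $t$ is
bounded, and the total service rate is of order $K$. For the CTBP/M/$c$ queue
with any $c\le K$, and for the CTBP/PH/$c$ queue with fixed $c$ and fixed
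shape of the service time distribution, $O(\log(1/\epsilon))$ auxiliary models
suffice even when $q=0$. The whole computation then takes
$K\operatorname{polylog}(K/\epsilon)$ arithmetic operations (Corollary
\ref{cor:multi}).

Section \ref{sec:model} describes the model. Section \ref{sec:main} contains
the representation and the lower bound. The procedure is developed in Section
\ref{sec:procedure} and applied to multi-server queues in Section
\ref{sec:examples}. Section \ref{sec:conclusion} concludes the paper.

\section{Model}\label{sec:model}

The system is initially empty, and $K\ge1$ customers arrive at independent
and identically distributed (i.i.d.) times with pdf $f$, which vanishes
outside $(0,T]$. Let $A(t)$ and $D(t)$ be the numbers of arrivals and
departures in $[0,t]$, and let $L(t)=A(t)-D(t)$. We fix $t>0$ and write
\[
p=\int_0^t f(s)\,\dd s,\qquad q=1-p,
\]
where we assume $p>0$. The case $t\ge T$, in which $q=0$, is included. We want
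the probability mass function (pmf)
$\bm\pi(t,K)=(\Pr[L(t)=\ell])_{\ell\ge0}$, regarded as a row vector. We use
the conditional lack of anticipation assumption (LAA) of \cite{HIT} in the
following form.

\begin{assumption}[Conditional LAA]\label{asm:LAA}
The conditional distribution of $L(t)$ given all arrival times depends only on
the number $k$ of arrivals in $[0,t]$ and on the times of these $k$ arrivals.
\end{assumption}

By a \emph{service mechanism} we mean a family of such conditional
distributions for all $k=0,1,\ldots$. The members with $k>K$ have no effect on
$\bm\pi(t,K)$. We allow them to be defective, so that a queue may be stopped
when its length exceeds $K$.

\section{Connection to models with NHPP arrivals}\label{sec:main}

We first derive an inversion formula in terms of the auxiliary model. We then
bound the number of terms that must be kept, and show that this bound has the
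optimal order.

\subsection{The auxiliary model and an inversion formula}

Let $\Poi(a,k)=e^{-a}a^k/k!$ for complex $a$, with $0^0=1$. We use Stirling's
bounds in the form
\begin{equation}\label{eq:stirling}
\sqrt{2\pi k}\le 1/\Poi(k,k)\le e\sqrt k,\qquad k\ge1,
\end{equation}
and the inequality $1-\cos\omega\ge2\omega^2/\pi^2$ for $|\omega|\le\pi$.

The auxiliary model with intensity $\alpha>0$ has NHPP arrivals with rate
function $\alpha f$ and the same service mechanism as the original model. In
both models, given that $k$ customers arrive in $[0,t]$, their arrival times
are the order statistics of $k$ i.i.d.\ variables with pdf $f/p$ on $[0,t]$.
The conditional pmf $\bm g_k$ of the queue length given $k$ arrivals is
therefore common to the two models and free of $\alpha$
\cite[Lemma 8]{HIT}. We have $\|\bm g_k\|_1\le1$ and
\begin{equation}\label{eq:HIT}
\bm\pi(t,K)=\sum_{k=0}^K\binom Kk p^kq^{K-k}\bm g_k
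=\sum_{k=0}^K\frac{\Poi(Kq,K-k)}{\Poi(K,K)}\,\Poi(Kp,k)\bm g_k .
\end{equation}
The vectors $\Poi(Kp,k)\bm g_k$ form the joint pmf of the number of arrivals
and the queue length in the auxiliary model with $\alpha=K$. Hence
\eqref{eq:HIT} is \cite[Theorem 9]{HIT} with this choice of $\alpha$.

The marginal pmf of the queue length in the auxiliary model is
$\hat{\bm\pi}(t,\alpha)$, where
\[
\hat{\bm\pi}(t,z)=\sum_{k=0}^\infty\Poi(zp,k)\bm g_k .
\]
This series is entire in $z$. For a Markovian queue, its value at a complex
$z$ is obtained from the usual forward equations with arrival rate $zf$; see
Section \ref{sec:procedure}. On the circle $|z|=K$ we normalize it as
\begin{equation}\label{eq:phi}
\bm\phi(\omega)=e^{Kp(e^{\ii\omega}-1)}\hat{\bm\pi}(t,Ke^{\ii\omega})
=\sum_{k=0}^\infty e^{\ii k\omega}\Poi(Kp,k)\bm g_k ,
\qquad \|\bm\phi(\omega)\|_1\le1 .
\end{equation}

For $\epsilon\in(0,1)$, let $M$ be the smallest odd integer such that
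\begin{equation}\label{eq:M}
M\ge\sqrt{2K\log(5/\epsilon)}+2\log(5/\epsilon)+1,
\end{equation}
and let $\omega_j=2\pi j/M$. For a cut-off function
$\chi:[-\pi,\pi]\to[0,1]$, we define
\begin{align}
\bm\pi^\chi
&=\sum_{|j|<M/2}\chi(\omega_j)
\frac{e^{K(e^{\ii\omega_j}-1-\ii\omega_j)}}{M\Poi(K,K)}\,
\hat{\bm\pi}(t,Ke^{\ii\omega_j})\notag\\
&=\sum_{|j|<M/2}\chi(\omega_j)
\frac{e^{Kq(e^{\ii\omega_j}-1)-\ii K\omega_j}}{M\Poi(K,K)}\,\bm\phi(\omega_j).
\label{eq:inversion}
\end{align}
We write $\bm\pi^{\mathrm{all}}$ for the case $\chi\equiv1$, and
$\bm\pi^{(J)}$ for the part of $\bm\pi^{\mathrm{all}}$ with $|j|\le J$.

\begin{lemma}\label{lem:alias}
We have $\|\bm\pi(t,K)-\bm\pi^{\mathrm{all}}\|_1\le\epsilon/2$.
\end{lemma}

\begin{proof}
Substitute \eqref{eq:phi} and
$e^{Kq(e^{\ii\omega}-1)}=\sum_n\Poi(Kq,n)e^{\ii n\omega}$ into
\eqref{eq:inversion}. Summing over $j$ gives
\[
\bm\pi^{\mathrm{all}}=\frac1{\Poi(K,K)}
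\sum_{k+n\equiv K\ (\mathrm{mod}\ M)}\Poi(Kq,n)\Poi(Kp,k)\bm g_k .
\]
The terms with $k+n=K$ give \eqref{eq:HIT}. Those with $k+n=K\pm d\ge0$ have
total norm at most $\Poi(K,K\pm d)/\Poi(K,K)$. This ratio equals
$\prod_{i=1}^d(1+i/K)^{-1}$ or $\prod_{i=0}^{d-1}(1-i/K)$, and both products
are at most $\exp[-d(d-1)/(2(K+d))]$. By \eqref{eq:M},
$M(M-1)\ge2(K+M)\log(5/\epsilon)$. Since $(d-1)/(K+d)$ increases with $d$, the
ratio is at most $(\epsilon/5)^r$ for $d=rM$. The error is thus at most
$2\sum_{r\ge1}(\epsilon/5)^r\le\epsilon/2$.
\end{proof}

To discard terms, we consider the damping condition
\begin{equation}\label{eq:damping}
\|\bm\phi(\omega)\|_1\le5e^{-V(1-\cos\omega)},\qquad|\omega|\le\pi .
\end{equation}
It always holds with $V=0$. Positive values of $V$ are found in Section
\ref{sec:examples}.

\begin{lemma}\label{lem:cut}
Suppose that \eqref{eq:damping} holds for some $V\ge0$. Let
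$H=\min\{K,Kq+V\}$ and
\begin{equation}\label{eq:J}
J=\min\left\{\frac{M-1}2,\
\left\lceil M\sqrt{\frac{\log(20\sqrt{K/H}/\epsilon)}{8H}}\,\right\rceil
\right\},
\end{equation}
with $J=(M-1)/2$ if $H=0$. Then
$\|\bm\pi(t,K)-\bm\pi^{(J)}\|_1\le\epsilon$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:alias}, we may assume $J<(M-1)/2$, and it suffices to bound
the omitted terms by $\epsilon/2$. From \eqref{eq:stirling},
\eqref{eq:damping}, and $1-\cos\omega_j\ge8j^2/M^2$, their total norm is at
most
\[
\frac{10e\sqrt K}{M}\int_J^\infty e^{-8Hx^2/M^2}\dd x
\le5e\sqrt{\frac{\pi K}{8H}}\,e^{-8HJ^2/M^2}
\le10\sqrt{\frac KH}\,e^{-8HJ^2/M^2}\le\frac\epsilon2 .\qedhere
\]
\end{proof}

\subsection{The queue length distribution in terms of marginal distributions}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$1\le\kappa\le K$ and $\epsilon=e^{-\kappa}$. There exist complex numbers
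$z_1,\ldots,z_m$ and $w_1,\ldots,w_m$, depending only on $(K,q,\epsilon)$, such
that
\[
m\le\frac{C\kappa}{\sqrt{q+\kappa/K}}
\]
and, for every service mechanism satisfying Assumption \ref{asm:LAA},
\[
\Bigl\|\bm\pi(t,K)-\sum_{j=1}^m w_j\hat{\bm\pi}(t,z_j)\Bigr\|_1\le\epsilon .
\]
\end{theorem}

\begin{remark}
The sum in Theorem \ref{thm:main} is \eqref{eq:inversion} with an explicit
$\chi$. Taking $\chi\equiv1$ and $M\to\infty$ returns the exact formula
\eqref{eq:HIT}. In the second form of \eqref{eq:inversion}, the absolute
values of the coefficients sum to at most $e\sqrt K$. Errors in the vectors
$\bm\phi(\omega_j)$ are therefore amplified by at most this factor.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $1\le\kappa\le K$, we have $\sqrt K\le M=O(\sqrt{K\kappa})$. If
$q\le\kappa/K$, we keep all $M$ terms and apply Lemma \ref{lem:alias}. If
$q\ge1/2$, Lemma \ref{lem:cut} with $V=0$ keeps $O(\kappa)$ terms. Both counts
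are of the required order.

Suppose now that $\kappa/K<q<1/2$. Here Lemma \ref{lem:cut} would lose a
logarithmic factor in $1/q$, so we use a continuous cut-off. Put $H=Kq\ge1$,
$u=\pi\sqrt{\log(132/\epsilon)}$, and
\[
\chi(\omega)=\min\bigl\{1,\max\{0,u+1-\sqrt H|\omega|\}\bigr\}.
\]
At most $1+M(u+1)/(\pi\sqrt H)=O(\kappa/\sqrt q)$ terms in
\eqref{eq:inversion} are nonzero, which is again of the required order.

The function $\psi(\omega)=(1-\chi(\omega))e^{H(e^{\ii\omega}-1)}$ extends to
a periodic Lipschitz function. Write
$\psi(\omega)=\sum_{n\in\mathbb Z}\psi_ne^{\ii n\omega}$ and
$x=\sqrt H|\omega|$. Then $\psi=0$ for $x\le u$, and for almost every $\omega$
with $x>u\ge1$,
\[
|\psi|\le e^{-2x^2/\pi^2},\qquad
|\psi'-\ii H\psi|\le(\sqrt H+H|\omega|)e^{-2x^2/\pi^2}
\le2\sqrt H\,x\,e^{-2x^2/\pi^2}.
\]
The Cauchy--Schwarz inequality and Parseval's identity give
\begin{align*}
\Bigl(\sum_n|\psi_n|\Bigr)^2
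&\le\sum_n\frac1{1+(n-H)^2/H}\cdot\frac1{2\pi}\int_{-\pi}^{\pi}
\Bigl(|\psi|^2+\frac{|\psi'-\ii H\psi|^2}{H}\Bigr)\dd\omega\\
&\le(1+\pi\sqrt H)\,\frac5{\pi\sqrt H}\int_u^\infty x^2e^{-4x^2/\pi^2}\dd x
\le36e^{-2u^2/\pi^2},
\end{align*}
where we used $\int_0^\infty x^2e^{-2x^2/\pi^2}\dd x<5$. As in the proof of
Lemma \ref{lem:alias},
\[
\bm\pi^{\mathrm{all}}-\bm\pi^\chi=\frac1{\Poi(K,K)}\sum_n\psi_n
\sum_{k\equiv K-n\ (\mathrm{mod}\ M)}\Poi(Kp,k)\bm g_k .
\]
A unimodal pmf gives a residue class modulo $M$ a mass of at most $1/M$ plus
twice its largest value. Fourier inversion shows that
$\Poi(Kp,k)\le(Kp)^{-1/2}\le\sqrt{2/K}$. The inner sum therefore has norm at
most $4/\sqrt K$, and
\[
\|\bm\pi^{\mathrm{all}}-\bm\pi^\chi\|_1\le4e\cdot6e^{-u^2/\pi^2}\le\epsilon/2 .
\]
Together with Lemma \ref{lem:alias}, this proves the theorem.
\end{proof}

\subsection{A lower bound on the number of auxiliary models}

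An \emph{$m$-point method} is a deterministic rule that knows $K$, $f$, and
$t$, obtains $\hat{\bm\pi}(t,z)$ exactly at no more than $m$ complex points
$z$, and then returns a vector. Each point may depend on the earlier answers,
and the output may be any function of the answers. The rule has no other
access to the service mechanism and cannot modify it.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0,\kappa_0>0$ with the following property. Let
$q\le1/2$, $\kappa_0\le\kappa\le K$, and $\epsilon=e^{-\kappa}$. If an
$m$-point method returns $\bm\pi(t,K)$ with $\ell^1$ error at most $\epsilon$
for every service mechanism satisfying Assumption \ref{asm:LAA}, then
\[
m\ge\frac{c_0\kappa}{\sqrt{q+\kappa/K}} .
\]
\end{theorem}

\begin{proof}
We first reduce to a linear problem, by an argument that goes back to
\cite{Bakhvalov}. For a real sequence $\bm s=(s_k)_{k\ge1}$ with $|s_k|\le1$,
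consider the following mechanism. Nobody leaves before time $t$. If $k\ge1$
customers are present at time $t$, then $k-1$ of them leave, and the last one
stays with probability $(1+s_k)/2$. This mechanism satisfies Assumption
\ref{asm:LAA}, and $\bm g_k=((1-s_k)/2,(1+s_k)/2,0,\ldots)$ for $k\ge1$.

Let $z_1,\ldots,z_m$ be the points chosen by the method when $\bm s=\bm0$. Let
$\mathcal V\subset\ell^1$ be the real span of the real and imaginary parts of
the sequences $(\Poi(z_jp,k))_{k\ge1}$. If $\bm s$ annihilates $\mathcal V$,
the mechanisms $\bm s$ and $-\bm s$ give the same answers as $\bm0$, and hence
the same output. Their pmfs are then within $2\epsilon$ of each other, which
means that
\[
\Bigl|\sum_{k=1}^Ks_k\binom Kkp^kq^{K-k}\Bigr|\le\epsilon .
\]
By the Hahn--Banach theorem, the binomial pmf restricted to $k\ge1$ is within
$\epsilon$ of an element of the finite-dimensional space $\mathcal V$. Define
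a pmf on $\mathbb Z$ by $\beta(k)=\Poi(Kq,K-k)$ for $k\le K$ and $\beta(k)=0$
for $k>K$. We have shown that there is an exponential sum
$G(k)=\sum_{j=1}^nb_jx_j^k$, with $n\le2m$ and all $x_j\ne0$, such that
\begin{equation}\label{eq:expsum}
\sum_{k\ge1}\frac{\Poi(Kp,k)}{\Poi(K,K)}\,|\beta(k)-G(k)|\le\epsilon .
\end{equation}

Next we localize \eqref{eq:expsum}. Put $d=\sqrt{K\kappa}/12\le K/12$ and
\[
I=\{k\in\mathbb Z:|k-Kp|\le3d\},\qquad I_0=\{k\in\mathbb Z:|k-Kp|\le d\}.
\]
For $k\in I$ we have $K/4\le k\le5K/4$. By \eqref{eq:stirling} and
$\log x\le x-1$,
\[
\frac{\Poi(Kp,k)}{\Poi(K,K)}
\ge\frac{\sqrt{2\pi K}}{e\sqrt k}\,e^{-(k-Kp)^2/(Kp)}\ge\frac12e^{-\kappa/8},
\qquad k\in I.
\]
This bound and Bernstein's inequality for the Poisson distribution yield
\begin{equation}\label{eq:two}
\sum_{k\in I}|\beta(k)-G(k)|\le2e^{-7\kappa/8},\qquad
\sum_{k\notin I_0}\beta(k)\le2e^{-d^2/(2Kq+2d/3)}\le2e^{-\kappa/152}.
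\end{equation}

We now annihilate $G$ by a filter, as in Prony's method, with a spacing
adapted to the width of $\beta$. Let $h=1+\lfloor40\sqrt{Kq/\kappa}\rfloor$
and $\Gamma(x)=\prod_{j=1}^n(1-x_j^hx)$. Let $\gamma$ be the coefficient
sequence of
\[
(1+x+\cdots+x^{h-1})\,\Gamma(x^h).
\]
This polynomial has degree $(n+1)h-1$ and vanishes at every $1/x_j$. Hence the
convolution $\gamma*G$ vanishes on $\mathbb Z$.

Suppose that $(n+1)h\le2d$. The value $(\gamma*\beta)(k)$ involves $\beta$ on a
block of $(n+1)h$ consecutive integers. If this block meets $I_0$, it lies in
$I$, and $\beta$ can be replaced by $(\beta-G)1_I$. Otherwise $\beta$ can be
replaced by $\beta1_{\mathbb Z\setminus I_0}$. Young's inequality and
\eqref{eq:two} give
\begin{equation}\label{eq:filter-up}
\|\gamma*\beta\|_2\le\bigl(2e^{-7\kappa/8}+2e^{-\kappa/152}\bigr)\|\gamma\|_2 .
\end{equation}
On the other hand, for $|\omega|\le\pi/h$ we have
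$|\sum_{l=0}^{h-1}e^{\ii l\omega}|\ge2h/\pi$, and the Fourier transform of
$\beta$ has modulus
\[
e^{-Kq(1-\cos\omega)}\ge e^{-Kq\pi^2/(2h^2)}\ge e^{-\kappa/300}.
\]
Each coefficient of $\Gamma$ appears exactly $h$ times in $\gamma$, so
Parseval's identity gives
\[
\|\gamma*\beta\|_2^2
\ge\frac{4h^2}{\pi^2}e^{-\kappa/150}\cdot\frac1{2\pi}
\int_{-\pi/h}^{\pi/h}|\Gamma(e^{\ii h\omega})|^2\dd\omega
=\Bigl(\frac2\pi e^{-\kappa/300}\|\gamma\|_2\Bigr)^2 .
\]
This contradicts \eqref{eq:filter-up} if $\kappa_0$ is large enough. Therefore
\[
2m+1\ge n+1>\frac{2d}h\ge\frac{\kappa}{6(\sqrt{\kappa/K}+40\sqrt q)}
\ge\frac{\kappa}{246\sqrt{q+\kappa/K}} .
\]
Since $q+\kappa/K\le3/2$, the last expression exceeds $1$ for large
$\kappa_0$. Then $m\ge1$, so $3m\ge2m+1$, and the theorem follows.
\end{proof}

\section{A computational procedure for piecewise Markovian queues}
\label{sec:procedure}

By Lemma \ref{lem:cut}, it remains to compute $\bm\phi(\omega_j)$ for
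$j=0,1,\ldots,J$, because $\bm\phi(-\omega)$ is the complex conjugate of
$\bm\phi(\omega)$. In operation counts, an arithmetic operation, an evaluation
of an elementary function, and the reading of a transition rate each have unit
cost. Rounding errors are not included in the error bounds.

\subsection{Markovian model and uniformization}\label{sec:markov}

Let $0=T_0<T_1<\cdots<T_N=t$ and $\Delta_n=T_n-T_{n-1}$. We assume that $Kf$
equals a constant $\lambda_n\ge0$ on $(T_{n-1},T_n]$. We also assume that, on
this interval, the auxiliary model with intensity $\alpha$ is a Markov chain
$X(s)=(\widehat L(s),\widehat S(s))$ with generator
\[
(\alpha/K)\lambda_n(\bm U_n-\bm I)+\bm G_n .
\]
The queue length $\widehat L$ is called the level, and each level has at most
$b$ states. The stochastic matrix $\bm U_n$ describes the effect of an
arrival. The generator $\bm G_n$ describes the other transitions, and its
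diagonal entries are bounded in absolute value by $\bar\mu_n>0$. Every
transition changes the level by at most one. The initial distribution
$\bm x_0$ is concentrated on level $0$. From now on $\alpha=K$, and we set
\[
\theta_n=2(\lambda_n+\bar\mu_n),\qquad a_n=\theta_n\Delta_n,\qquad
\Theta=K+\sum_{n=1}^Na_n .
\]

Stopping the chain when its level exceeds $K$ changes only the vectors
$\bm g_k$ with $k>K$. We apply Section \ref{sec:main} to this stopped
mechanism, and $\bm\phi$ refers to it from now on. Let $\bm P_n(\omega)$ be
the restriction of
\[
\bm I+\theta_n^{-1}\bigl[\lambda_n(e^{\ii\omega}\bm U_n-\bm I)+\bm G_n\bigr]
\]
to the levels $0,1,\ldots,K$. It is block tridiagonal,
$|\bm P_n(\omega)|\le\bm P_n(0)$ entrywise, and $\bm P_n(0)$ is
substochastic. Define
\begin{equation}\label{eq:x}
\bm x_n=\bm x_{n-1}\exp[a_n(\bm P_n(\omega)-\bm I)]
=\sum_{k=0}^\infty\Poi(a_n,k)\bm x_{n-1}\bm P_n(\omega)^k .
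\end{equation}
In this expansion, each path of the uniformized chain receives one factor
$e^{\ii\omega}$ per arrival. By \eqref{eq:phi}, summing $\bm x_N$ within each
level therefore gives $\bm\phi(\omega)$.

The next assumption is optional. When it holds, only about $\sqrt\Theta$ levels
have to be kept at any time.

\begin{assumption}[Monotone drift]\label{asm:drift}
There are a constant $B\ge0$, a function $h$ on the states with
$|h(\ell,i)-\ell|\le B$, and nondecreasing functions
$\mu_n:\{0,1,\ldots\}\to[0,\bar\mu_n]$ such that, for all $n$ and $(\ell,i)$,
\[
\bigl([\lambda_n(\bm U_n-\bm I)+\bm G_n]h\bigr)(\ell,i)=\lambda_n-\mu_n(\ell).
\]
\end{assumption}

Under this assumption we define a fluid path $y$. Extend $\mu_n$ to the reals
by $\mu_n(x)=\mu_n(\max\{\lceil x\rceil,0\})$, and cut $(T_{n-1},T_n]$ into
$\lceil a_n\rceil$ equal cells. Set $y(0)=0$, and on a cell with left endpoint
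$s'$ set
\[
y(s)=y(s')+(s-s')\bigl[\lambda_n-\mu_n(y(s'))\bigr].
\]
The path can be tabulated in $O(\Theta+N)$ operations. For $\eta\in(0,1)$, let
\begin{equation}\label{eq:rho}
\rho=2(1+2B)\bigl(1+\sqrt{2\Theta\log(2/\eta)}+2\log(2/\eta)\bigr).
\end{equation}

\begin{lemma}\label{lem:window}
Under Assumption \ref{asm:drift}, let the unstopped chain start at time
$s_0\in[0,t]$ in any state of level $\ell$. With probability at least
$1-\eta$,
\[
|\widehat L(s)-y(s)|\le|\ell-y(s_0)|+\rho\qquad\text{for all }s\in[s_0,t].
\]
\end{lemma}

\begin{proof}
Let $\bar y(s)$ be the value of $y$ at the left endpoint of the cell
containing $s$, so that $|y-\bar y|\le1/2$. Write $\mu(s,\cdot)=\mu_n$ on the
$n$-th interval, and put $Z(s)=h(X(s))-y(s)$. By Dynkin's formula,
\[
Z(s)=Z(s_0)+\mathcal M(s)
-\int_{s_0}^s\bigl[\mu(u,\widehat L(u))-\mu(u,\bar y(u))\bigr]\dd u .
\]
Here $\mathcal M$ is a martingale starting from $0$, with jumps bounded by
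$B_1=1+2B$ and predictable quadratic variation at most $B_1^2\Theta$. Such a
martingale satisfies
$\Pr[\sup|\mathcal M|>B_1x]\le2\exp[-x^2/(2\Theta+2x)]$
\cite[Lemma 2.1]{vdG}. Thus $2B_1+2\sup|\mathcal M|\le\rho$ with probability
at least $1-\eta$.

Put $\zeta=|\ell-y(s_0)|+B+1$, so that $Z(s_0)\le\zeta$. If $Z(s)>\zeta$, let
$s'=\sup\{u\in[s_0,s]:Z(u)\le\zeta\}$. Then $Z(s')\le\zeta+B_1$. On $(s',s]$ we
have $\widehat L>\bar y$, so the integrand is nonnegative there. It follows
that $Z(s)\le\zeta+B_1+2\sup|\mathcal M|$ for all $s$. The same argument
applies to $-Z$. Since $|\widehat L-y|\le|Z|+B$, the lemma follows.
\end{proof}

\subsection{Rational time stepping}

Uniformization takes order $a_n$ steps to evaluate \eqref{eq:x}. We use about
$\sqrt{a_n}$ implicit steps instead. For $r\ge1$, the diagonal Pad\'e
approximant of $e^x$ is
\[
R(x)=\frac{Q(-x)}{Q(x)},\qquad
Q(x)=\sum_{j=0}^r\frac{(2r-j)!\,r!}{(2r)!\,j!\,(r-j)!}(-x)^j .
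\]
It is known that $R(x)=e^x+O(x^{2r+1})$ as $x\to0$, and that all zeros of $Q$
have positive real parts \cite{BV}, \cite[Sections IV.3--4]{HW}.

\begin{lemma}\label{lem:pade}
For $\re x\le1$, we have $Q(x)\ne0$ and $|R(x)|\le\exp(4\max\{\re x,0\})$. For
$|x|\le1$, we have $|R(x)-e^x|\le58|x|^{2r+1}$.
\end{lemma}

Appendix \ref{app:pade} contains the proof.

Fix $n$ and $\omega$, and write $\bm P=\bm P_n(\omega)$ and $a=a_n$. For a
complex row vector $\bm v$, let $\bm u(s)=\bm v\exp[s(\bm P-\bm I)]$. Let
$I(s)$, $0\le s\le a$, be given sets of at most $W$ consecutive levels. For
$\eta\in(0,1)$, put $r=\lceil\log(1/\eta)\rceil$, $s_0=0$, and
$\bm v_0=\bm v$. As long as $s_{k-1}<a$, define
\begin{equation}\label{eq:step}
\begin{gathered}
\tau_k=\min\Bigl\{a-s_{k-1},\ \max\bigl\{1/9,\sqrt{s_{k-1}/(18r)}\bigr\}\Bigr\},
\qquad s_k=s_{k-1}+\tau_k,\\
\bm v_k=\bm v_{k-1}\bm E_kR_k(\bm P^{[k]}),\qquad R_k(z)=R(\tau_k(z-1)).
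\end{gathered}
\end{equation}
Here $\bm E_k$ is the coordinate projection onto the levels in $I(s_{k-1})$.
The matrix $\bm P^{[k]}$ is obtained from $\bm P$ by setting to zero the rows
and columns at distance more than $d_k=\lceil(1+\tau_k)r\rceil$ levels from
$I(s_{k-1})$. Let $\tilde{\bm v}$ be the last iterate.

\begin{lemma}\label{lem:interval}
Suppose that, for every $s\in[0,a]$, the part of $\bm u(s)$ outside $I(s)$ has
$\ell^1$ norm at most $\eta\|\bm v\|_1$. Then
\[
\|\tilde{\bm v}-\bm u(a)\|_1\le C_1\eta\|\bm v\|_1,\qquad
C_1=5000\sqrt{(K+1)b}\;\Theta^{3/2}.
\]
The vector $\tilde{\bm v}$ can be computed in
$O\bigl(r^2b^3(r+\sqrt{ra})\min\{K,W+r+\sqrt{ra}\}\bigr)$ operations.
\end{lemma}

\begin{proof}
The matrices $R_k(\bm P^{[k]})$ need not be contractions in $\ell^1$, so we
construct another norm. Put $\bar a=1+a$, let $\bm1$ be the row vector of
ones, and define
\[
\bm m=\sum_{k\ge0}(1+1/\bar a)^{-k}\bm1|\bm P|^k,\qquad
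\|\bm x\|_*^2=\sum_i|x_i|^2/m_i .
\]
Then $m_i\ge1$, $\sum_im_i\le2(K+1)b\bar a$, and
$\bm m|\bm P|\le(1+1/\bar a)\bm m$. The first two bounds give
\begin{equation}\label{eq:norms}
\|\bm x\|_*\le\|\bm x\|_1\le\sqrt{2(K+1)b\bar a}\,\|\bm x\|_* .
\end{equation}
If $|\bm Y|\le|\bm P|$ entrywise, the third bound and the Cauchy--Schwarz
inequality give
\[
|(\bm x\bm Y)_j|^2\le(1+1/\bar a)\,m_j\sum_i|x_i|^2|P_{ij}|/m_i .
\]
Dividing by $m_j$ and summing shows that $\|\bm Y\|_*^2\le1+1/\bar a$. Let
$\mathcal D=\{z:|z|^2\le1+1/\bar a\}$. Von Neumann's inequality \cite{vN} now
states that $\|\psi(\bm Y)\|_*\le\max_{\mathcal D}|\psi|$ for every $\psi$
analytic near $\mathcal D$. For $z\in\mathcal D$ and $w=z-1$,
\begin{equation}\label{eq:disc}
|w|<3,\qquad \re w=\frac{|z|^2-1-|w|^2}2\le\frac1{2\bar a}-\frac{|w|^2}2 .
\end{equation}
By Lemma \ref{lem:pade}, the norms $\|R_k(\bm P)\|_*$ and
$\|\bm E_kR_k(\bm P^{[k]})\|_*$ are therefore at most $e^{2\tau_k/\bar a}$. In
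particular, any product of consecutive steps in \eqref{eq:step} has norm at
most $e^2$.

Write $\bm u_k=\bm u(s_k)$. The local error of step $k$ is
\begin{align*}
\bm u_{k-1}\bm E_kR_k(\bm P^{[k]})-\bm u_k
&=\bm u_{k-1}\bm E_k\bigl[R_k(\bm P^{[k]})-R_k(\bm P)\bigr]\\
&\quad-\bm u_{k-1}(\bm I-\bm E_k)R_k(\bm P)
+\bigl[\bm u_{k-1}R_k(\bm P)-\bm u_k\bigr].
\end{align*}
We bound the three terms in $\|\cdot\|_*$.

By Lemma \ref{lem:pade}, $|R_k(z)|\le e^4$ for $|z|\le1+1/\tau_k$, so the
$i$-th Taylor coefficient of $R_k$ is at most $e^4(1+1/\tau_k)^{-i}$ in
modulus. Moreover, $\bm E_k(\bm P^{[k]})^i=\bm E_k\bm P^i$ for $i\le d_k$.
Estimating in $\ell^1$ and using \eqref{eq:norms}, we find that the first term
is at most
\[
2e^4\tau_k(1+1/\tau_k)^{-d_k}\|\bm v\|_1\le2e^4\tau_k\eta\|\bm v\|_1 .
\]
The second term is at most $e^2\eta\|\bm v\|_1$ by hypothesis.

The third term equals $\bm v\psi(\bm P)$, where
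$\psi(z)=e^{s_{k-1}w}[R(\tau_kw)-e^{\tau_kw}]$. Let $z\in\mathcal D$. If
$|\tau_kw|\le1/3$, then Lemma \ref{lem:pade} and \eqref{eq:disc} give
$|\psi(z)|\le58e^{1/2}3^{-2r-1}\le33\eta$. Otherwise $\tau_k>1/9$, so
$s_{k-1}\ge18r\tau_k^2$ and $s_{k-1}|w|^2/2\ge r$. In this case
$|\psi(z)|\le e^{1/2-r}(e^2+e^{1/2})\le33\eta$. The third term is thus at most
$33\eta\|\bm v\|_1$.

There are at most $9\bar a$ steps, and $\sum_k\tau_k=a$. The norms of the local
errors therefore sum to at most
$[2e^4+9(e^2+33)]\bar a\eta\|\bm v\|_1\le473\bar a\eta\|\bm v\|_1$. The error
bound follows on multiplying by $e^2$ and using \eqref{eq:norms} and
$\bar a\le\Theta$.

Finally, at most $9r+1$ steps start below $r$. Every later step except the
last increases $\sqrt{s_k}$ by at least $1/(3\sqrt{18r})$. Hence there are
$O(r+\sqrt{ra})$ steps. Each involves at most $\min\{K+1,W+2d_k\}$ levels,
where $d_k=O(r+\sqrt{ra})$. On these levels, the numerator and the nonsingular
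denominator of $R_k(\bm P^{[k]})$ are matrices of bandwidth $O(rb)$. Forming
them by Horner's rule and solving the banded system with pivoting costs
$O(r^2b^3)$ operations per level.
\end{proof}

\subsection{Error bound and computational procedure}

The complete procedure is shown in Fig.~\ref{fig:procedure}. Below,
$\widetilde O$ hides a fixed power of $\log(2Nb\Theta/\epsilon)$.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.93\textwidth}\small
\textbf{Input}: The model of Section \ref{sec:markov}, $\epsilon\in(0,1)$, and
$V\ge0$ satisfying \eqref{eq:damping}.\\
\textbf{Output}: An approximation $\tilde{\bm\pi}$ of $\bm\pi(t,K)$.

\medskip
\textbf{Step 1}: Choice of parameters.\\
Find $M$ and $J$ from \eqref{eq:M} and \eqref{eq:J} with $\epsilon/2$ in place
of $\epsilon$. Set $\eta=\epsilon/[4e\sqrt KN(C_1+1)]$. If Assumption
\ref{asm:drift} is used, compute $y$, and $\rho$ from \eqref{eq:rho}.

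\medskip
\textbf{Step 2}: Computation of $\bm\phi(\omega_j)$ for $j=0,1,\ldots,J$.\\
Set $\tilde{\bm x}_0=\bm x_0$. For $n=1,\ldots,N$, run \eqref{eq:step} with
$\bm P=\bm P_n(\omega_j)$ and $\bm v=\tilde{\bm x}_{n-1}$ as follows.
\begin{itemize}
\item Without Assumption \ref{asm:drift}, take $I(s)=\{0,\ldots,K\}$ and set
$\tilde{\bm x}_n=\tilde{\bm v}$.
\item With Assumption \ref{asm:drift}, let $I(s)$ consist of the levels within
$2\rho$ of $y(T_{n-1}+s/\theta_n)$. Let $\tilde{\bm x}_n$ be the projection of
$\tilde{\bm v}$ onto the levels within $\rho$ of $y(T_n)$.
\end{itemize}
Sum $\tilde{\bm x}_N$ within each level.

\medskip
\textbf{Step 3}: Computation of the output.\\
Insert these vectors and their conjugates into the second form of
\eqref{eq:inversion}, with $\chi\equiv1$ and the sum restricted to $|j|\le J$.
\end{minipage}}
\caption{Procedure for approximating $\bm\pi(t,K)$.}
\label{fig:procedure}
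\end{figure}

\begin{theorem}\label{thm:cost}
Consider the model of Section \ref{sec:markov}. Let \eqref{eq:damping} hold
with a given $V\ge0$, and let $H=\min\{K,Kq+V\}$. The output of the procedure
satisfies $\|\bm\pi(t,K)-\tilde{\bm\pi}\|_1\le\epsilon$, and the number of
operations is
\[
\widetilde O\left(b^3\sqrt{\frac K{1+H}}\,\bigl(N+\sqrt{N\Theta}\bigr)W_0
+\Theta\right),
\]
where $W_0=K$ in general and $W_0=(1+B)\sqrt\Theta$ under Assumption
\ref{asm:drift}.
\end{theorem}

\begin{proof}
Fix $j$, and put $\delta_n=\|\tilde{\bm x}_n-\bm x_n\|_1$. The hypothesis of
Lemma \ref{lem:interval} is trivial when all levels are kept. Under Assumption
\ref{asm:drift}, the vector $\tilde{\bm x}_{n-1}$ is supported within $\rho$ of
$y(T_{n-1})$. The entries of $\exp[s(\bm P_n(\omega_j)-\bm I)]$ are bounded in
modulus by the transition probabilities of the unstopped chain, so the
hypothesis follows from Lemma \ref{lem:window}. The same lemma, applied from
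time $0$, shows that $\bm x_n$ has norm at most $\eta$ on the levels farther
than $\rho$ from $y(T_n)$.

Projections and the exact propagators in \eqref{eq:x} are contractions in
$\ell^1$. In both cases we therefore have
\[
\delta_n\le\delta_{n-1}+C_1\eta(1+\delta_{n-1})+\eta,\qquad\delta_0=0 .
\]
Hence
$\delta_N\le(1+(C_1+1)\eta)^N-1\le2N(C_1+1)\eta=\epsilon/(2e\sqrt K)$. The
absolute values of the coefficients in Step 3 sum to at most $e\sqrt K$, so
$\|\tilde{\bm\pi}-\bm\pi^{(J)}\|_1\le\epsilon/2$. Lemma \ref{lem:cut} accounts
for the other half of the error.

By \eqref{eq:M} and \eqref{eq:J}, $J+1=\widetilde O(\sqrt{K/(1+H)})$. By Lemma
\ref{lem:interval}, the $n$-th interval costs
$\widetilde O(b^3(1+\sqrt{a_n})W_0)$ for each $j$, and
$\sum_n\sqrt{a_n}\le\sqrt{N\Theta}$. Computing $y$ and $\Poi(K,K)$ and writing
the output add $O(\Theta+N)$ operations.
\end{proof}

\begin{remark}
Let $N$ and $b$ be fixed and $\Theta=O(K)$. With $V=0$ and without Assumption
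\ref{asm:drift}, the cost is $\widetilde O(K^2)$, and it is
$\widetilde O(K^{3/2})$ if $q$ is bounded away from zero. The procedure of
\cite{HIT} applies at least $K$ uniformization steps per interval to a vector
of order $K^2$ entries, and so takes at least order $K^3$ operations.
\end{remark}

\section{Examples for multi-server queues}\label{sec:examples}

Random service hides the exact number of arrivals from an observer of the queue
length. The next lemma turns this into a positive value of $V$. Its proof
follows the idea of the Bernoulli part decomposition used in local limit
theorems \cite{McDonald}.

\begin{lemma}\label{lem:damping}
Consider the model of Section \ref{sec:markov} and an interval $n$ with
$\lambda_n>0$.
\begin{itemize}
\item[(a)] Let $\nu\ge1$ and $\delta>0$. Suppose that, from every state, the
unstopped chain uniformized at rate $\theta_n$ has two $\nu$-step paths with a
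common endpoint, each of probability at least $\delta$, whose numbers of
arrivals differ by one. Then \eqref{eq:damping} holds with
$V=\delta a_n/(4\nu)$.
\item[(b)] Suppose that $b=1$, every arrival raises the level by one, and
departures occur at a nondecreasing rate $\mu_n(\ell)$ with $\mu_n(0)=0$. Then
\eqref{eq:damping} holds with
\[
V=\frac{\lambda_n\Delta_n}{64\,\theta_n}
\min\bigl\{\lambda_n,\ \mu_n(\lceil\lambda_n\Delta_n/8\rceil)\bigr\}.
\]
\end{itemize}
\end{lemma}

Appendix \ref{app:damping} contains the proof.

\begin{corollary}\label{cor:multi}
Fix a piecewise constant pdf $f$, a horizon $T_{\max}$, and constants
$0<c_1\le c_2$. Consider a first-come first-served queue with CTBP arrivals,
$c$ servers, and i.i.d.\ service times with mean $1/\mu$, where
$c_1K\le c\mu\le c_2K$. Suppose that either
\begin{itemize}
\item[(i)] the service times are exponential and $1\le c\le K$, or
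\item[(ii)] $c$ is fixed and the service times are distributed as $\xi/\mu$ for
a fixed positive phase-type variable $\xi$ with mean one.
\end{itemize}
Then, for all $t\le T_{\max}$ and $\epsilon\le1/e$, the formula $\bm\pi^{(J)}$
attains $\ell^1$ error $\epsilon$ with $O(\log(1/\epsilon))$ terms, and the
procedure attains it in $K\operatorname{polylog}(K/\epsilon)$ operations. The
implied constants do not depend on $K$, $t$, $\epsilon$, or $\mu$, and in case
(i) they do not depend on $c$.
\end{corollary}

\begin{proof}
In case (ii), let $\widehat S$ record the number of busy servers in each phase.
In both cases $N$ and $b$ are bounded, $\theta_n$ is of order $K$, and
$\Theta=O(K)$. Let $h$ be $\mu$ times the expected remaining work given the
state. An arrival increases $h$ by one on average, and each busy server
decreases it at mean rate $\mu$. Assumption \ref{asm:drift} thus holds with
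$\mu_n(\ell)=\mu\min\{\ell,c\}$. We have $B=0$ in case (i), and $B$ depends
only on $c$ and $\xi$ in case (ii).

It suffices to show that $H$ is at least a constant multiple of $K$. Indeed,
Theorem \ref{thm:cost} then gives the cost. Also, \eqref{eq:J} gives
$J=O(\log(1/\epsilon))$, by its second entry if $\log(1/\epsilon)\le K$ and by
its first entry otherwise.

Choose a piece $(s_1,s_2]$ on which $f$ equals a constant $f_0>0$. If
$t\le(s_1+s_2)/2$, then $q\ge f_0(s_2-s_1)/2$ and we take $V=0$. Otherwise some
interval $n$ has $\lambda_n=Kf_0$ and $\Delta_n\ge(s_2-s_1)/2$. In case (i),
$c\le K$ implies
\[
\mu_n(\lceil\lambda_n\Delta_n/8\rceil)\ge c\mu\min\{1,f_0\Delta_n/8\},
\]
so Lemma \ref{lem:damping}(b) gives $V$ of order $K$.

In case (ii), fix a phase $i_0$ with positive initial probability. From a state
with an idle server, take as the first path the one that stays put. In the
second, a customer arrives, starts in phase $i_0$, and completes service. From
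a state with all servers busy, let the first path consist of an arrival, a
service completion at a tagged server, and the start of the next service there
in phase $i_0$. The second path performs this sequence twice. In each case the
two paths have the same endpoint, and their numbers of arrivals differ by one.
Use shortest routes through the phases, and pad all paths to a common bounded
length with fictitious steps. The probability of every step is bounded below
independently of $K$. Lemma \ref{lem:damping}(a) therefore gives $V$ of order
$K$.
\end{proof}

To indicate the sizes involved, take the tolerance $\epsilon=10^{-14}$ used in
\cite{HIT} and a time $t$ with $q=1/2$. With $V=0$, equations \eqref{eq:M} and
\eqref{eq:J} give the following values, valid for every service mechanism.
Conjugate pairs are counted once.

\begin{center}
\begin{tabular}{rrrr}
\hline
$K$ & $M$ & vectors in $\bm\pi^{(J)}$ & vectors in \eqref{eq:HIT}\\
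\hline
$10^3$ & $329$ & $33$ & $1{,}001$\\
$10^6$ & $8{,}297$ & $26$ & $1{,}000{,}001$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

Under the conditional LAA, the joint distribution in the formula of \cite{HIT}
can be replaced, up to an error $e^{-\kappa}$, by marginal distributions at
complex intensities. For $q\le1/2$ and $\kappa_0\le\kappa\le K$, the number
needed in the worst case is of order exactly $\kappa/\sqrt{q+\kappa/K}$.
Particular queues can need fewer. For the multi-server queues of Corollary
\ref{cor:multi}, the number is bounded in $K$ uniformly up to a fixed time
horizon, and the total cost is nearly linear in $K$.

Several points remain open. The constants in Theorems \ref{thm:main} and
\ref{thm:lower} are far apart. The Markovian framework of \cite{HIT} also
permits batch departures and rates that depend on the cumulative number of
arrivals; these are covered by Theorem \ref{thm:main} but not by Theorem
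\ref{thm:cost}. Finally, our cost bounds count exact arithmetic operations. We
have not implemented the procedure or analyzed its rounding errors, so we do
not know from which $K$ onward it is faster in practice.

\appendix

\section{Proof of Lemma \ref{lem:pade}}\label{app:pade}

We use the group delay of $R$, as in the theory of Bessel filters. Let
$\zeta_1,\ldots,\zeta_r$ be the zeros of $Q$. Since $Q$ is real,
$R(x)=\prod_j(\bar\zeta_j+x)/(\zeta_j-x)$. For real $y$, define
\[
g(y)=\frac{R'(\ii y)}{R(\ii y)}
=\sum_{j=1}^r\frac{2\re\zeta_j}{|\zeta_j-\ii y|^2}.
\]
The function $|Q(\ii y)|^2(1-g(y))$ is a polynomial of degree $2r$ with
positive leading coefficient. It is $O(y^{2r})$ as $y\to0$, because
$R'/R=1+O(x^{2r})$. It is therefore a positive multiple of $y^{2r}$, and
$g\le1$. All terms of $g$ are positive, so taking $y=\operatorname{Im}\zeta_j$
shows that $\re\zeta_j\ge2$.

For $x=u+\ii y$ with $u\le1$,
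\[
|R(x)|^2=\prod_{j=1}^r\Bigl(1+\frac{4u\re\zeta_j}{|\zeta_j-x|^2}\Bigr).
\]
If $u\le0$, this is at most one. If $0\le u\le1$, then
$|\zeta_j-x|\ge|\zeta_j-\ii y|/2$, and so $\log|R(x)|\le4ug(y)\le4u$. Finally,
$R(x)-e^x$ is bounded by $e^4+e<58$ on the unit disc and has a zero of order at
least $2r+1$ at the origin. The Schwarz lemma gives the last claim. \qed

\section{Proof of Lemma \ref{lem:damping}}\label{app:damping}

We omit the index $n$. For a matrix, let $\|\cdot\|$ be the largest absolute
row sum. Every propagator in \eqref{eq:x} has norm at most one, so it suffices
to bound $\Phi=\|\exp[a(\bm P(\omega)-\bm I)]\|$. Put
$\sigma=(1-\cos\omega)/2$. For $x>0$ and $y\ge0$, the identity
$|x+ye^{\ii\omega}|^2=(x+y)^2-4xy\sigma$ gives
\begin{equation}\label{eq:cancel}
|x+ye^{\ii\omega}|\le x+y-\frac{2xy}{x+y}\,\sigma .
\end{equation}

(a) Note that $\delta\le1/2$. Consider a row of $\bm P(\omega)^\nu$. If one of
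the two paths exceeds level $K$, it is missing from this row, whose absolute
sum is then at most $1-\delta$. Otherwise \eqref{eq:cancel} bounds the sum by
$1-\delta\sigma$. Hence $\|\bm P(\omega)^k\|\le e^{-\delta\sigma(k/\nu-1)}$,
and
\[
\Phi\le e^{\delta}\exp\bigl[-a(1-e^{-\delta\sigma/\nu})\bigr]
\le2e^{-a\delta\sigma/(2\nu)} .
\]

(b) Run the unstopped uniformized chain from any level, with a Poisson clock of
rate $\theta$, for a time $\Delta$. Group its steps into consecutive pairs,
leaving out the last step if their number is odd. Call a pair \emph{neutral} if
it is an arrival followed by a departure. Let $Y$ be the number of neutral
pairs.

From level $\ell$, two fictitious steps have probability $x\ge1/4$, and a
neutral pair has probability $y=\lambda\mu(\ell+1)/\theta^2\le1/16$. Both
return to $\ell$, and \eqref{eq:cancel} gives
$|x+ye^{\ii\omega}|\le x+(1-\sigma)y$. Thus $|\bm P(\omega)^2|$ is bounded
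entrywise by the two-step transition matrix in which neutral pairs carry the
extra factor $1-\sigma$. This also holds in row $K$, where the neutral pair is
missing from $\bm P(\omega)^2$. Consequently, $\Phi$ is at most the maximum of
$\E[(1-\sigma)^Y]$ over the initial levels.

Let $S$ be the sum of $\mu(\ell+1)/\theta$ over all pairs, where $\ell$ is the
level at the start of the pair. Let $D_0$ be the number of departures within
the pairs. In a pair starting from $\ell$, each step is a departure with
conditional probability at most $\mu(\ell+1)/\theta$. Conditioning on the
clock, and then successively on the pairs, gives
\begin{equation}\label{eq:super}
\E\bigl[(1-\sigma)^Ye^{\sigma\lambda S/\theta}\bigr]\le1,\qquad
\E\bigl[2^{D_0}e^{-2S}\bigr]\le1 .
\end{equation}

Put $u=\lambda\Delta$, $\mu_*=\mu(\lceil u/8\rceil)$, and
$S_0=\Delta\min\{\lambda,\mu_*\}/32$. By Chernoff's bound, outside an event of
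probability at most $2e^{-u/16}$, the first half of the interval contains more
than $u/4$ arrivals and the second half contains more than $\theta\Delta/4$
steps. If in addition $D_0\le u/8$, every pair in the second half starts above
level $u/8$. There are at least $\theta\Delta/8-1$ such pairs, so
$S\ge\mu_*\Delta/8-1\ge S_0-1$. On the other hand, $S_0\le u/32$ and the second
inequality in \eqref{eq:super} give
\[
\Pr[D_0>u/8,\ S<S_0]\le2^{-u/8}e^{u/16}\le e^{-u/42}.
\]
Hence $\Pr[S<S_0-1]\le3e^{-u/42}$. The first inequality in \eqref{eq:super} now
yields
\[
\E[(1-\sigma)^Y]\le e^{-\sigma\lambda(S_0-1)/\theta}+3e^{-u/42}
\le5e^{-\sigma\lambda S_0/\theta},
\]
where we used $\lambda/\theta\le1/2$ and $\sigma\lambda S_0/\theta\le u/64$.
Since $\sigma\lambda S_0/\theta=V(1-\cos\omega)$, this proves the claim. \qed

\end{document}
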